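# Learning Conditional Markov Chains with Infinitely Many Unbounded Features under a Known, Mixing Input Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Markov Chains, or Linear-Chain Conditional Random Fields, label a sequence globally. With unbounded features, a tiny change of the model can alter almost every predicted label. This paper shows that, for $\beta$-mixing observations, the predictions are nevertheless hardly more complex than the potentials. After averaging over the observations outside a window, their metric entropy is at most that of the potentials at a rescaled accuracy, plus a term independent of the potentials and of the sequence length.

Suppose further that the data mix geometrically, that the true labels depend mainly on nearby observations, and that the distribution of the observations is known. Then one labeled sequence of length $n$ suffices to compete with the best model under Hamming loss at the rate $n^{-1/2}$, up to logarithms. This holds for finitely many arbitrary features with unrestricted weights, and for infinite, square-integrable feature vectors with weights in a ball. If the distribution of the observations is unknown, the worst-case sample size grows linearly with the length of the test sequence.

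## 1 Introduction

Conditional Random Fields describe the distribution of a collection of labels given a collection of observations [1]. For sequences, the usual choice is the Conditional Markov Chain (CMC), in which only neighboring labels interact. Kernel versions have infinitely many features [2]. A basic statistical question is how long a single labeled sequence must be for such a model to be learned from it.

The large-sample theory of CMCs began with [3]; related results for networks are in [4]. Sinn and Chen studied mixing and Maximum Likelihood estimation with unbounded features [5], and then central limit theorems [6]. These results are asymptotic and rest on the mixing of the model. The treatment of infinitely many features is listed as an open problem in [5]. In learning theory, the bounds of [7,8] decrease with the number of independent training sequences. Bounds that decrease with the size of one example are given in [9,10], and they depend on the stability of the predictor under changes of its input. A CMC with unbounded features admits no uniform stability or mixing bound, even when the data are nearly independent.

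This paper develops a finite-sample theory of prediction in which only the data have to mix. The main result, Theorem 1, bounds the metric entropy of the local predictions of any class of CMCs in terms of the entropy of its potentials. It assumes only stationary $\beta$-mixing observations, and it covers infinite chains. Theorem 2 is a version for all stationary phases of lattice models whose observations have a finite dependence range.

To describe the consequences, suppose that the dependence within the data, and the dependence of a true label on distant observations, both decay exponentially on a time scale $\tau$. The model may be misspecified. For binary labels and predictions sampled from the model, the minimax excess Hamming risk from $n$ labeled positions is as follows, up to logarithms and as long as the rate is below one.

- With known input distribution and $p$ arbitrary features, it is $\sqrt{\tau p/n}$. No moment condition or bound on the weights is needed, and the test length is arbitrary.
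- With known input distribution, an infinite feature vector of second moment at most one, weights of norm at most $B$ (with $B\ge1$) and an arbitrary fixed offset, it is $\tau B\sqrt{\tau/n}$ for test lengths of at least $\tau$.
- With unknown input distribution, $p\ge2$, $\tau=1$ and finite test length $N$, it is $\sqrt{Np/n}$.

A known input distribution is the usual idealization of unlimited unlabeled data [11]. In the classical PAC model it improves the worst-case sample size by at most logarithmic factors [12]. Here it removes the dependence on the test length altogether. Our estimator is not Maximum Likelihood, and we make no claim about computational efficiency.

Sec. 2 defines the models and their predictions. Sec. 3 bounds the information that predictions carry about the potential, and Sec. 4 derives the entropy bounds. Sec. 5 proves the learning rates and lower bounds. Sec. 6 lists some remaining questions.

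## 2 Conditional Markov Chains

**Preliminaries.** Let $\boldsymbol X=(X_t)_{t\in\mathbb Z}$ be observations in a standard Borel space $\mathcal X$, and let $\boldsymbol Y=(Y_t)_{t\in\mathbb Z}$ be labels in a set $\mathcal Y$ of finite size $K\ge2$. The pair is always stationary, and we call its distribution the *source*. The letters $C,c$ denote positive universal constants, and $|\cdot|$ is the Euclidean norm. The *entropy* $H(A,\epsilon)$ is the logarithm of the least number of closed $\epsilon$-balls, centered in $A$, that cover $A$.

Let $\beta(g)$ be the $\beta$-mixing coefficient between $(X_t)_{t\le0}$ and $(X_t)_{t\ge g}$. Call $V_1,\dots,V_T$ a *$\beta$-sample* from $P$ if each $V_i$ has law $P$ and, using auxiliary randomness, one can construct independent $V_i^*$ of law $P$ with $\mathbb P(V_i\ne V_i^*)\le\beta$. By successive applications of Berbee's lemma [13], this holds whenever each $V_i$ has law $P$ and has $\beta$-mixing coefficient at most $\beta$ with its predecessors.

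**Definition.** A *potential* is a measurable function $\theta:\mathcal X\times\mathcal Y\times\mathcal Y\to\mathbb R$, for example $\theta=\boldsymbol\lambda^T\boldsymbol f$ with weights $\boldsymbol\lambda$ and features $\boldsymbol f$. We regard $\theta(x)$ as a vector with $K^2$ entries. A class $\Theta$ of potentials carries the possibly infinite distance

$$\|\theta-\theta'\|=\big(\mathbb E|\theta(X_0)-\theta'(X_0)|^2\big)^{1/2}.$$

The CMC of length $N$ is the distribution

$$P_\theta(z_0,\dots,z_N\mid\boldsymbol X)\ \propto\ \exp\sum_{t=1}^N\theta(X_t,z_{t-1},z_t).\tag{1}$$

For $N=\infty$ we take the limit over intervals increasing to $\mathbb Z$, as in [3,5]. It exists almost surely: by recurrence, $|\theta(X_t)|$ is bounded along a sequence of times tending to infinity in each direction, so Birkhoff's contraction applies [14, Ch. 3]. The limit commutes with shifts. For every $N$, given the labels at the ends of an interval, the labels inside follow (1) with the sum restricted to that interval.

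**Predictions.** Fix $k\ge1$. The *decoder* of $\theta$ draws $k$ independent sequences from $P_\theta(\cdot\mid\boldsymbol X)$. At each position $t$ it outputs the most frequent label $\hat Y_t$, with ties broken by a fixed order. For $k=1$ and finite $N$, scaling up $\theta$ gives Viterbi decoding with random tie-breaking as a limit. Large $k$ approximates decoding by marginal probabilities.

Let $U$ be independent and uniform on $\{1,\dots,N\}$, with $U=1$ if $N=\infty$. The *risk* of $\theta$ is

$$R(\theta)=\mathbb P(\hat Y_U\ne Y_U).$$

For a radius $r\ge0$, let $W_t=(X_{t-r},\dots,X_{t+r})$. The *local prediction* of $\theta$ is

$$\phi_\theta(w)=\big(\mathbb P(\hat Y_U=y\mid W_U=w)\big)_{y\in\mathcal Y}.$$

The decoder still reads the entire input; $\phi_\theta$ averages over the part outside the window. Put $\Phi=\{\phi_\theta:\theta\in\Theta\}$, with the norm $\|\phi\|^2=\mathbb E|\phi(W_0)|^2$. This metric space depends on the source only through the law of $\boldsymbol X$.

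The map $\theta\mapsto\phi_\theta$ is not uniformly continuous. For labels $\pm1$, $N=\infty$ and large $J$, the two potentials $Jij\pm e^{-J}j$ predict opposite labels almost everywhere. A cover of $\Theta$ therefore does not directly give a cover of $\Phi$.

## 3 Information bounds

We will draw a potential at random and try to identify it from its predictions. The first lemma says that a posterior mean cannot move much on the observed sample unless it also moves in the population, or much information has been gained. Its proof combines the change of measure used in adaptive data analysis [15] with Maurer's contraction argument [16].

**Lemma 1.** *Let $\vartheta$ and $Z$ take finitely many values, let $\Xi$ be independent of $\vartheta$, and put $I=I(\vartheta;Z\mid\Xi)$. Let $V_1,\dots,V_T$ be functions of $\Xi$ forming a $\beta$-sample from $P$. For each value of $\vartheta$, let $\psi_\vartheta\in L^2(P;\mathbb R^q)$. Write $v=\mathbb E\|\psi_\vartheta\|^2$ and $\Delta=\mathbb E[\psi_\vartheta\mid\Xi,Z]$. Then, for every $\gamma>0$,*

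$$\frac1T\sum_{i=1}^T\mathbb E|\Delta(V_i)|\ \le\ \mathbb E\|\Delta\|+\frac{I/T+\beta}{\gamma}+26\gamma v.$$

*Proof.* Include the auxiliary randomness in $\Xi$; this changes neither $I$ nor the posterior. Replacing $V_i$ by $V_i^*$ costs at most

$$\mathbb E\big[\mathbf 1(V_i\ne V_i^*)\,|\psi_\vartheta(V_i)|\big]\le\sqrt{\beta v}\le\beta/\gamma+\gamma v.$$

Next set $\psi_\vartheta$ to zero wherever $|\psi_\vartheta|>1/\gamma$. This changes each of $\mathbb E|\Delta(V_i^*)|$ and $\mathbb E\int|\Delta|\,dP$ by at most $\gamma v$. Since $\int|\Delta|\,dP\le\|\Delta\|$, it remains to prove, for independent $V_i$ and $|\psi_\vartheta|\le1/\gamma$, that

$$\mathbb E\sum_i\Big(|\Delta(V_i)|-\int|\Delta|\,dP\Big)\le I/\gamma+23\gamma Tv.\tag{2}$$

Let $\rho_0$ be the law of $\vartheta$. For a distribution $\rho$ on its support, define

$$\Delta_\rho=\int\psi_\theta\,d\rho(\theta),\qquad \operatorname{pen}(\rho)=\frac{\mathrm{KL}(\rho\,\|\,\rho_0)}{\gamma}+23\gamma T\int\|\psi_\theta\|^2d\rho(\theta).$$

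The expected penalty of the posterior is at most the right side of (2). By symmetrization with independent signs $\sigma_i$, it thus suffices to show

$$\mathbb E\sup_\rho\Big[2\sum_i\sigma_i|\Delta_\rho(V_i)|-\operatorname{pen}(\rho)\Big]\le0.\tag{3}$$

For bounded functions $a(\rho)\in\mathbb R^q$ and $F(\rho)\in\mathbb R$, and a standard Gaussian vector $G$,

$$\begin{aligned}
\mathbb E\sup_\rho\big[\sigma|a(\rho)|+F(\rho)\big]
&\le\tfrac12\sup_{\rho,\rho'}\big[|a(\rho)-a(\rho')|+F(\rho)+F(\rho')\big]\\
&\le\mathbb E\sup_\rho\big[\sqrt{\pi/2}\,\langle G,a(\rho)\rangle+F(\rho)\big].
\end{aligned}$$

The second step uses $|a|=\sqrt{\pi/2}\,\mathbb E|\langle G,a\rangle|$ and the symmetry between $\rho$ and $\rho'$. Apply this to one index $i$ at a time. The Gibbs variational formula then bounds the left side of (3) by

$$\frac1\gamma\,\mathbb E\log\int\exp\Big(\gamma\sqrt{2\pi}\sum_i\langle G_i,\psi_\theta(V_i)\rangle-23\gamma^2T\|\psi_\theta\|^2\Big)d\rho_0(\theta).$$

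Because $e^{\pi x}\le1+23x$ on $[0,1]$,

$$\mathbb E\,e^{\gamma\sqrt{2\pi}\langle G_i,\psi_\theta(V_i)\rangle}=\mathbb E\,e^{\pi\gamma^2|\psi_\theta(V_i)|^2}\le e^{23\gamma^2\|\psi_\theta\|^2}.$$

Jensen's inequality now gives (3). $\square$

The next lemma is needed only for finitely many features with unrestricted weights. It uses the halving argument from parametric shortest paths [17] and the layerwise partitions of [18]. Related counts for Viterbi decoders appear in [19].

**Lemma 2.** *Suppose the potentials of a chain with $L$ edges are affine in $\boldsymbol\lambda\in\mathbb R^p$, and put $\eta=1/(kLK)$. Then $\mathbb R^p$ has a partition into at most $\exp(Cp\log^2(2kKL))$ cells with the following property. Given their end labels, the joint law of $k$ independent draws dominates $(1-\eta)Q$, where the distribution $Q$ depends only on the cell and the end labels.*

*Proof.* Halve the chain recursively. This gives a binary tree of blocks, of height at most $\lceil\log_2L\rceil$. Let $A_E(i,j)$ be the log partition function of a block $E$ with $|E|$ edges and end labels $i,j$. If $E$ has children $E',E''$, then

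$$A_E(i,j)=\log\sum_ye^{a_y},\qquad a_y=A_{E'}(i,y)+A_{E''}(y,j),$$

and the label at the splitting point has probabilities proportional to $e^{a_y}$.

Put $\delta=\eta/(4kL^2)$. We refine the partition once per height, so that on each cell every $A_E(i,j)$ treated so far is within $2\delta(|E|-1)$ of an affine function. This holds for single edges.

On a current cell, let $\tilde a_y$ be affine approximations of $a_y$ with error at most $2\delta(|E|-2)$. Cut the cell according to which of the inequalities

$$\tilde a_y-\tilde a_{y'}\ge l\delta,\qquad 0\le l\le\lceil\delta^{-1}\log(K/\delta)\rceil,$$

hold, for all $i,j,y,y'$ and all blocks of the current height. On each new cell a fixed $y_*$ maximizes $\tilde a_y$. Each difference $\tilde a_{y_*}-\tilde a_y$ either stays in an interval of length $\delta$ or is at least $\log(K/\delta)$. Hence there are constants $0\le c_y\le e^{\tilde a_y-\tilde a_{y_*}}$, with $c_{y_*}=1$ and sum $\bar c$, such that

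$$\bar c\le\sum_ye^{\tilde a_y-\tilde a_{y_*}}\le e^\delta\bar c+\delta\le e^{2\delta}\bar c.$$

Thus $\tilde a_{y_*}+\log\bar c$ approximates $A_E(i,j)$ as required. Moreover, the splitting label equals $y$ with probability at least $e^{-4\delta L}c_y/\bar c$. Multiplying over the at most $kL$ splitting points gives the domination, since $e^{-4\delta kL^2}\ge1-\eta$.

At each height a cell is cut by $D\le(2kKL)^C$ affine inequalities, which produce at most $(D+1)^p$ pieces. This gives the count. $\square$

**Probes.** Fix $g\ge1$ and $T\ge1$, and put $s=2r+g$. For finite $N$, take independent copies of $\boldsymbol X$ and place their chains end to end. Number their edges consecutively, and join successive chains by unnumbered edges of zero potential. Edge $t$ of a copy carries that copy's observation $X_t$, window $W_t$ and prediction $\hat Y_t$. For $N=\infty$, use one copy.

A *probe* is the stretch from edge $U$ to edge $U+sT-1$. It has $L\le2sT$ edges in total. Let $\Xi$ consist of $U$ and all the observations, and let $Z$ consist of the decoder's $k$ draws on this stretch. The construction has three properties.

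- The numbered edges split into $s$ residue classes. In each class the $T$ windows form a $\beta(g)$-sample, as one sees by conditioning on $U$.
- For every fixed $j\ge0$, the window and prediction at edge $U+j$ have the law of $(W_U,\hat Y_U)$.
- Given $\Xi$ and the $2k$ end labels $\omega$, the draws have the form (1).

The information in the end labels will be measured by

$$b=\min\{2k\log K,\ K^2\log(k+1)\}\ge1.$$

Indeed, there is a distribution $Q_0$ such that $P_\theta(\omega\mid\Xi)\le e^bQ_0(\omega)$ for all $\theta$. For the first bound take the uniform distribution. For the second, choose the empirical distribution of the $k$ pairs uniformly and then order the pairs uniformly; this works because the pairs are exchangeable.

**Proposition 1.** *Let $\vartheta$ be a random potential with finitely many values, independent of $\Xi$, and let $Z$ be drawn from its model. Put $I=I(\vartheta;Z\mid\Xi)$. Let $v=\mathbb E\|\phi_\vartheta-\mathbb E\phi_\vartheta\|^2$, and let $v'$ be the corresponding expected posterior variance given $(\Xi,Z)$. Define $u,u'$ in the same way for $\vartheta$ itself. Then*

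$$v\le2\sqrt{v-v'}+104\,\big(I/T+\beta(g)\big).\tag{4}$$

*If $u<\infty$, then*

$$I/T\le2b/T+4ks\sqrt{u-u'}+416(ks)^2u+\beta(g).\tag{5}$$

*If $\vartheta$ takes values in a family $\{\theta_0+\boldsymbol\lambda^T\boldsymbol f:\boldsymbol\lambda\in\mathbb R^p\}$, then*

$$I\le b+Cp\log^2(2kKsT).\tag{6}$$

*Proof.* For (4), take $\psi_\theta=\phi_\theta-\mathbb E\phi_\vartheta$. Let $V_i$ be the windows in one residue class, and let $e_i\in\mathbb R^K$ be the unit vectors of the corresponding predictions. Both are functions of $(\Xi,Z)$. By the definition of $\phi_\theta$,

$$v=\mathbb E\langle\phi_\vartheta,\psi_\vartheta\rangle_{L^2}=\mathbb E\langle e_i,\psi_\vartheta(V_i)\rangle=\mathbb E\langle e_i,\Delta(V_i)\rangle\le\mathbb E|\Delta(V_i)|.$$

Since $\mathbb E\|\Delta\|^2=v-v'$, Lemma 1 with $\gamma=1/52$ gives (4).

For (5), take $\bar\theta=\mathbb E\vartheta$ and $\psi_\theta=\theta-\bar\theta$. Let $S_\psi(Z)$ be the sum of $\psi$ over the numbered edges of all $k$ draws. Mutual information is at most the expected log likelihood ratio against any reference kernel. We use $Q_0(\omega)P_{\bar\theta}(Z\mid\Xi,\omega)$ and obtain

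$$\begin{aligned}
I&\le b+\mathbb E\big[S_{\psi_\vartheta}(Z)-\log E_{\bar\theta}(e^{S_{\psi_\vartheta}}\mid\Xi,\omega)\big]\\
&\le b+\mathbb E\big[S_{\psi_\vartheta}(Z)-E_{\bar\theta}(S_{\psi_\vartheta}\mid\Xi,\omega)\big].
\end{aligned}$$

The last bracket is linear in $\psi_\vartheta$, with coefficients determined by $(\Xi,Z)$. We may therefore replace $\psi_\vartheta$ by its posterior mean $\Delta$. Writing $x_e$ for the observation at a numbered edge $e$,

$$I\le b+2k\sum_e\mathbb E|\Delta(x_e)|.$$

Apply Lemma 1 to each residue class, with $\gamma=4ks$:

$$I\le b+2ksT\sqrt{u-u'}+\tfrac12\big(I+T\beta(g)\big)+208(ks)^2Tu.$$

Rearranging proves (5).

For (6), fix $\Xi$ and use the partition of Lemma 2. The end labels contribute at most $b$ to the information, and the cell contributes at most the logarithm of the number of cells. Given both, convexity of mutual information in the channel bounds the remainder by $\eta kL\log K\le1$. $\square$

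## 4 Entropy of the predictions

By (4), a probe that carries little information per window must reduce the variance of the local prediction, as long as that variance is large. By (5), most probes carry little information once the potential is known approximately. We combine these facts by repeated conditioning, in the spirit of [20], and convert information into entropy by Fano's inequality, as in [21]. The probes occur only in this argument and require no labeled data.

**Theorem 1.** *Let $0<\epsilon\le1$, suppose that $\beta(g)\le\epsilon^2$, and put $s=2r+g$. The following bounds hold for every $k\ge1$ and every $N\le\infty$.*

(i) *For an arbitrary class $\Theta$ of potentials,*

$$H(\Phi,C\epsilon)\le H\Big(\Theta,\frac{\epsilon}{ks}\Big)+\frac{Cb}{\epsilon^2}.$$

(ii) *If $\Theta\subset\{\theta_0+\boldsymbol\lambda^T\boldsymbol f:\boldsymbol\lambda\in\mathbb R^p\}$, with arbitrary finite-valued $\theta_0$ and $\boldsymbol f$, then*

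$$H(\Phi,C\epsilon)\le\frac{C\big(b+p\log^2(2pkKs/\epsilon)\big)}{\epsilon^2}.$$

*Proof.* Consider $M$ potentials whose local predictions are pairwise more than $C_0\epsilon$ apart, where $C_0$ is chosen below. In case (i), suppose they lie in one ball of radius $\epsilon/(ks)$. Set

$$T=\lceil b/\epsilon^2\rceil\ \text{ in case (i)},\qquad T=\big\lceil\big(b+p\log^2(2pkKs/\epsilon)\big)/\epsilon^2\big\rceil\ \text{ in case (ii)}.$$

Maximal separated sets are covers, so it suffices to prove $\log M\le CT$.

Draw $\vartheta$ uniformly from these potentials and observe $m=\lceil\epsilon^{-2}\rceil$ probes, independent given $\vartheta$. Let $v_j,u_j$ be the expected posterior variances after $j$ probes; both are non-increasing. Let $I_j$ be the information about $\vartheta$ in probe $j+1$, given the earlier ones. Apply Proposition 1 with each posterior as the prior. By concavity of the square root, (4)–(6) hold with $I_j,v_j,v_{j+1},u_j,u_{j+1}$ in place of $I,v,v',u,u'$.

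We first show that, for a universal $A\ge1$,

$$\sum_{j<m}I_j\le AmT\epsilon^2.\tag{7}$$

In case (i), we have $u_j\le u_0\le(\epsilon/ks)^2$. By Cauchy–Schwarz,

$$\frac1m\sum_{j<m}\sqrt{u_j-u_{j+1}}\le\sqrt{u_0/m}\le\frac{\epsilon^2}{ks}.$$

Hence (5) gives (7) with $A=423$. In case (ii), (7) follows from (6), because $\log(2kKsT)\le C\log(2pkKs/\epsilon)$.

Next put $A'=208(2A+1)$, and suppose that $v_m>A'\epsilon^2$. At least $m/2$ indices satisfy $I_j/T\le2A\epsilon^2$. For each of them, (4) gives $v_j/2\le2\sqrt{v_j-v_{j+1}}$, and so

$$\frac1{v_{j+1}}-\frac1{v_j}\ge\frac{v_j-v_{j+1}}{v_j^2}\ge\frac1{16}.$$

Summing yields $v_m\le32/m\le32\epsilon^2$, a contradiction. Thus $v_m\le A'\epsilon^2$.

Choose $C_0=\sqrt{8A'}$. By Markov's inequality, with probability at least $1/2$ the posterior mean is within $C_0\epsilon/2$ of $\phi_\vartheta$, in which case it identifies $\vartheta$. Fano's inequality and (7) give

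$$\log M\le2\sum_{j<m}I_j+2\log2\le CT.\qquad\square$$

Part (i) uses the chain structure only through the size of the boundary of a probe, and so it extends to lattices. Let $\boldsymbol X$ be stationary on $\mathbb Z^d$, and let windows be cubes of radius $r$. A potential now has $dK^2$ entries: $\theta(X_t,a,i,j)$ belongs to the edge that enters $t$ in direction $a\in\{1,\dots,d\}$. A *phase* of $\theta$ is a label field, jointly stationary with $\boldsymbol X$, whose conditional law given $\boldsymbol X$ is almost surely a Gibbs measure for $\theta$. Phases need not be unique.

**Theorem 2.** *Suppose that observations on sets at $\ell^\infty$-distance at least $g$ are independent, and put $s=2r+g$. Let $\Phi$ consist of the local predictions of all phases of all $\theta\in\Theta$. For $0<\epsilon\le1$,*

$$H(\Phi,C\epsilon)\le H\Big(\Theta,\frac{\epsilon}{ds^d}\Big)+C\left\lceil\frac{2ds^{d-1}\log K}{\epsilon^2}\right\rceil^d.$$

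*Proof.* Let $\ell$ be the ceiling in the statement, and let $\vartheta$ range over pairs of a potential and a phase. As a probe, take $\Xi=\boldsymbol X$ and let $Z$ be the labels in a cube of side $\ell s$. Its sites split into $s^d$ classes, each with $T=\ell^d$ independent windows. Hence (4) holds with $\beta(g)=0$.

Let $\omega$ be the labels on the outer layer of the cube, and let $Q_0$ be uniform. We can then take $b=2d(\ell s)^{d-1}\log K\le T\epsilon^2$. Given $\omega$, the interior has its finite-volume Gibbs law in every phase. Each site carries at most $d$ edges, so the proof of (5) gives $I\le b+2d\sum_t\mathbb E|\Delta(X_t)|$. Thus (5) holds with $ds^d$ in place of $ks$. The proof of Theorem 1(i) uses only (4), (5) and $b\le T\epsilon^2$, and it gives $\log M\le CT$ as before. $\square$

## 5 Learning from one sequence

We return to chains. The training data are $(X_t,Y_t)_{1\le t\le n}$, with $n\ge2$, and the test sequence is an independent copy of the source. For some $\tau\ge1$ we assume:

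(A1) The $\beta$-mixing coefficient of $(\boldsymbol X,\boldsymbol Y)$ at lag $g$ is at most $e^{1-g/\tau}$, for all $g\ge1$.

(A2) For all $r\ge0$,

$$\mathbb E\big|\mathbb P(Y_0=\cdot\mid\boldsymbol X)-\mathbb P(Y_0=\cdot\mid X_{-r},\dots,X_r)\big|\le e^{1-r/\tau}.$$

Neither condition involves $\Theta$. Both hold, for some $\tau$, for finite-state hidden Markov models with positive transition probabilities. They also hold when $\boldsymbol X$ is geometrically $\beta$-mixing and each label is a function of a bounded window and independent noise.

### 5.1 Rates with a known input distribution

We estimate the risks of all models at once. The estimator chains robust mean estimates along nets of $\Phi$, following Bartl and Mendelson [22].

**Theorem 3.** *Suppose that* (A1) *and* (A2) *hold, and that $\tau$ and the law of $\boldsymbol X$ are known. Take $r=\lceil2\tau\log n\rceil$ and an integer $1\le j_*\le\log_2n$. There is an estimator $\hat R$ such that*

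$$\mathbb E\sup_{\theta\in\Theta}|\hat R(\theta)-R(\theta)|\le C2^{-j_*}+C\sqrt{\frac{\tau\log n}{n}}\sum_{j=1}^{j_*}2^{-j}\sqrt{H(\Phi,2^{-j})+\log n}.$$

*For a minimizer $\hat\theta\in\Theta$ of $\hat R$, the excess risk $\mathbb ER(\hat\theta)-\inf_\Theta R$ is at most twice this bound.*

*Proof.* Given $\boldsymbol X$ and $U$, the prediction and the true label are independent. Replacing the conditional law of $Y_U$ by its law given $W_U$, condition (A2) yields

$$\big|R(\theta)-1+\mathbb E\,\phi_\theta(W_0)_{Y_0}\big|\le e/n^2.\tag{8}$$

We may assume that $n\ge3r$ and that the entropies are finite, since otherwise the bound is trivial. Extract $m=\lfloor n/3r\rfloor$ pairs $(W_t,Y_t)$ with centers $3r$ apart. By (A1), they agree with independent pairs except with probability $e/n$.

The law of $\boldsymbol X$ determines minimal $2^{-j}$-nets of $\Phi$. Let $\phi_\theta^j$ be a nearest net point to $\phi_\theta$, and put $\phi_\theta^0=0$. At level $j$ there are at most $\exp(2H(\Phi,2^{-j}))$ differences $\psi=\phi_\theta^j-\phi_\theta^{j-1}$. For each of them, $\psi(W_0)_{Y_0}$ has second moment at most $\sigma_j^2$, where $\sigma_j=3\cdot2^{-j}$.

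Put $x_j=2H(\Phi,2^{-j})+2\log n$. Estimate the mean of $\psi(W_0)_{Y_0}$ by clipping at $\pm\sigma_j\sqrt{m/x_j}$ and averaging over the $m$ pairs. The bias is at most $\sigma_j\sqrt{x_j/m}$. For independent pairs, Bernstein's inequality bounds the total error by $C\sigma_j\sqrt{x_j/m}$, except with probability $2e^{-x_j}$. These probabilities sum to at most $2/n$ over all differences and levels.

Define $\hat R(\theta)$ as one minus the sum of the estimates along $\phi_\theta^0,\dots,\phi_\theta^{j_*}$, clipped to $[0,1]$. The bound follows from (8) and $\|\phi_\theta-\phi_\theta^{j_*}\|\le2^{-j_*}$. There are finitely many such sequences of net points, so a minimizer exists, and its excess risk is at most $2\sup|\hat R-R|$. $\square$

**Corollary 1.** *Under the assumptions of Theorem 3, let $\theta_0$ be any potential and let $N\le\infty$. The expected uniform error and the excess risk satisfy the following bounds.*

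(i) *For $\Theta=\{\theta_0+\boldsymbol\lambda^T\boldsymbol f:\boldsymbol\lambda\in\mathbb R^p\}$ with arbitrary features, they are at most*

$$C\sqrt{\frac{\tau(p+b)}{n}}\,\log^{5/2}(nkK).$$

(ii) *If $\boldsymbol f$ takes values in $\ell^2$, $\mathbb E\sum_{i,j}\|\boldsymbol f(X_0,i,j)\|_{\ell^2}^2\le1$, and $\Theta=\{\theta_0+\boldsymbol\lambda^T\boldsymbol f:\|\boldsymbol\lambda\|_{\ell^2}\le B\}$, they are at most*

$$C\big(k\tau B+\sqrt b\big)\sqrt{\frac\tau n}\,\log^{5/2}n.$$

*Proof.* Take $j_*=\lfloor\log_2n\rfloor$. At all the scales needed, Theorem 1 applies with $s\le C\tau\log n$. For (i), use Theorem 1(ii); the bound is trivial unless $p,\tau\le n$. For (ii), the map $\boldsymbol\lambda\mapsto\boldsymbol\lambda^T\boldsymbol f$ has Hilbert–Schmidt norm at most one. The image of the ball therefore has Gaussian width at most $B$, and Sudakov's inequality gives $H(\Theta,\delta)\le CB^2/\delta^2$. Now use Theorem 1(i). $\square$

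Suppose in addition that $N=\infty$ and that the labels follow a CMC in the class of part (i). Its vote frequencies have expected Euclidean error at most $k^{-1/2}$, so its decoder is within $2k^{-1/2}$ of the Bayes error. Taking $k=n$, the learned decoder attains the Bayes error up to $C\sqrt{\tau(p+K^2)/n}\,\log^3(nK)$.

### 5.2 Lower bounds

In this subsection $\mathcal Y=\{\pm1\}$ and $k=1$. A *procedure* is any randomized rule that labels the test observations using the training data. It need not be a CMC. Its excess risk is its expected Hamming error minus $\inf_\Theta R$.

**Theorem 4.** *For all $n$, $\tau\ge1$, $p\ge1$ and $N\le\infty$, there are a class as in Corollary 1(i) and finitely many sources satisfying* (A1) *and* (A2)*, with a common input distribution, such that every procedure has excess risk at least $c\min\{1,\sqrt{\tau p/n}\}$ for one of them. For $B\ge1$ and $N\ge\tau$, the same holds for a class as in Corollary 1(ii), with the bound $c\min\{1,\tau B\sqrt{\tau/n}\}$.*

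*Proof.* We use Assouad's method. For an integer $D$, let $\sigma\in\{\pm1\}^D$ and $a=c_1\min\{1,\sqrt{\tau D/n}\}$, where $c_1=1/80$. Let $A_t$ be independent Bernoulli variables with mean $1/\tau$. If $A_t=0$, copy $(V_t,Y_t)$ from time $t-1$. Otherwise draw $V_t$ uniformly from $\{1,\dots,D\}$, and draw $Y_t$ with mean $a\sigma_{V_t}$. Put $X_t=(A_t,V_t)$. Conditions (A1) and (A2) hold, and the law of $\boldsymbol X$ does not depend on $\sigma$.

Changing one coordinate of $\sigma$ changes the law of the training data by a Kullback–Leibler divergence of at most $3a^2(1+n/\tau)/D\le6c_1^2$. By Pinsker's inequality, the total variation distance is at most $2c_1$. For uniform $\sigma$, every procedure therefore satisfies $\mathbb E[\hat Y_tY_t]=a\,\mathbb E[\hat Y_t\sigma_{V_t}]\le2c_1a$. Its error is at least $1/2-a/80$.

For the first claim, take $D=p$ and $\theta(X_t,i,j)=j\lambda_{V_t}$. Large multiples of $\sigma$ have risk tending to $1/2-a/2$.

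For the second, take $D=\lceil(\tau B)^2\rceil$ and

$$\boldsymbol f(X_t,i,j)=j\,\boldsymbol e_{V_t}/2,\qquad\boldsymbol\lambda=B\sigma/\sqrt D,\qquad\theta_0(X_t,i,j)=Jij\,\mathbf 1(A_t=0),$$

where $\boldsymbol e_v$ is the $v$th unit vector. The field at each site has size $h=B/(2\sqrt D)\ge1/(4\tau)$. As $J\to\infty$, the predictions become constant on each run between redraws. Their mean is $\sigma_{V_t}\tanh(h\Lambda)$, where $\Lambda$ is the length of the run within the test sequence. Since $N\ge\tau$, the run through any position has $\Lambda\ge\tau/2$ with probability at least $1/2$. As $\tanh(1/8)/2>1/20$, a large finite $J$ gives risk at most $1/2-a/40$. $\square$

We next show that neither the knowledge of the input distribution nor (A2) can be dropped. The construction builds on Blackwell's example of a filter that does not forget, in which only products of neighboring labels are observed (see [23]).

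**Theorem 5.** *In* (i) *and* (ii)*, $\mathcal X$ is finite, the features take values $\pm1$, $\theta_0=0$, the sources satisfy* (A1) *and* (A2) *with $\tau=1$, and the procedure is not given the input distribution.*

(i) *For all $n$, finite $N$ and $p\ge2$, there are $p$ features and finitely many sources such that every procedure has excess risk at least $c\min\{1,\sqrt{Np/n}\}$ for one of them. This remains true if $\Theta$ is restricted to $|\boldsymbol\lambda|\le C\log(2nN)$.*

(ii) *Let $p=2$, with unrestricted weights. For every $n$ and $0<\epsilon<1/2$ there is an $N$ with the following property. For every $n'$ there are finitely many sources, each with $\inf_\Theta R\le\epsilon$, such that every procedure has error at least $1/2-\epsilon$ for one of them, even if it receives an independent unlabeled sequence of length $n'$.*

(iii) *If* (A2) *is dropped, the sources in* (ii) *can be chosen with a common, known input distribution.*

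*Proof.* Put $q=p-1$ and fix $\mu\in(0,1)$. Index the sources by $\sigma\in\{\pm1\}^q$ and $\xi:\{1,\dots,D\}\to\{\pm1\}$. Let $V_t$ be uniform on $\{1,\dots,D\}$, and let $\zeta_t\in\{\pm1\}^q$ have mean $\mu\sigma$, with all variables and coordinates independent. Define

$$Y_t=\xi(V_t),\qquad X_t=(V_t,\ Y_{t-1}Y_t,\ Y_t\zeta_t),\qquad\boldsymbol f(x,i,j)=(ij\,x^{(2)},\ j\,x^{(3)}).$$

The source is 1-dependent and $Y_t$ is a function of $X_t$, so (A1) and (A2) hold with $\tau=1$.

*Error of a procedure.* Draw $\sigma$ and $\xi$ uniformly. As $D\to\infty$, all the $V_t$ involved are distinct with probability tending to one. Up to a vanishing total variation error, the labels are then independent fair signs, independent of $\sigma$ and of all $V_t,\zeta_t$.

In this limiting experiment the training data reveal their own $\zeta_1,\dots,\zeta_n$. The test observations reveal $Y_0Y_t$ and $Y_0\zeta_t$ for $1\le t\le N$. Everything else is independent noise, and the products $Y_0Y_t$ carry no information about $Y_0$. Predicting a test label is therefore equivalent to guessing $Y_0$.

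Given $Y_0=\pm1$, the informative data have law $P_\pm^{\otimes q}$, where

$$P_\pm=\tfrac12(F_+\otimes G_\pm+F_-\otimes G_\mp),$$

and $F_\pm,G_\pm$ are the laws of $n$ and $N$ independent signs of mean $\pm\mu$. Write $\mathcal D(P,Q)=\frac12\sum(P-Q)^2/(P+Q)$ and $d_H^2(P,Q)=1-\sum\sqrt{PQ}$. Then $d_H^2\le\mathcal D\le\min\{1,2d_H^2\}$. Both $P_+-P_-$ and $P_++P_-$ factorize, which gives

$$\mathcal D(P_+,P_-)=\mathcal D(F_+,F_-)\,\mathcal D(G_+,G_-)\le2n\mu^2\min\{1,2N\mu^2\}.$$

Now $d_H^2$ is subadditive over products, and total variation is at most $\sqrt2\,d_H$. Hence every procedure has average error at least

$$\tfrac12-\sqrt{qn\mu^2\min\{1,2N\mu^2\}}-o(1)\qquad(D\to\infty),\tag{9}$$

where the $o(1)$ term does not depend on the procedure.

*Error of a good model.* Take $\boldsymbol\lambda=(J,h\sigma)$. Put $\chi_t=z_tY_t$ and $S_t=h\sum_{l=1}^t\sigma^T\zeta_l$. The exponent in (1) becomes

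$$J\sum_t\chi_{t-1}\chi_t+\sum_t\chi_t(S_t-S_{t-1}).$$

The risk is $(1-\mathbb E\chi_U)/2$. Given the observations and the event that $\chi$ is constant, its mean is $\tanh S_N$.

For (i), set

$$c_0=\frac1{2\cosh^23},\qquad h=\frac1{\sqrt{Nq}},\qquad\mu=\min\Big\{\frac{c_0}{6\sqrt n},\,h\Big\},\qquad a=\frac\mu h.$$

Then $S_N$ has mean $a\le1$ and variance at most one. Let $S'$ omit one of its $Nq$ summands. As the common bias varies between $0$ and $\mu$, we have $\mathbb ES'^2\le2$, so $\mathbb P(|S'|\le2)\ge1/2$. The derivative of $\mathbb E\tanh S_N$ with respect to the bias is thus

$$\frac{Nq}{2}\,\mathbb E\big[\tanh(S'+h)-\tanh(S'-h)\big]\ge\frac{c_0}{h}.$$

Integrating gives $\mathbb E\tanh S_N\ge c_0a$.

Let $M=\max_t|S_t|$. There are at most $2N^l$ configurations with $l\ge1$ sign changes. By summation by parts, each has field term at most $(2l+1)M\le3lM$. The two constant configurations have total weight at least $2e^{JN}$. Hence $\chi$ is non-constant with conditional probability at most $\sum_{l\ge1}(Ne^{3M-2J})^l$.

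Hoeffding's maximal inequality gives $\mathbb P(M>J/3)\le2e^{-(J/3-1)^2/2}$ for $J\ge3$. Since $a\ge c_0/(6\sqrt n)$, taking $J=C\log(2nN)$ makes $\chi$ non-constant with probability at most $c_0a/8$. The risk is then at most $1/2-3c_0a/8$, and $|\boldsymbol\lambda|\le J+1$.

On the other hand, (9) is at least $1/2-c_0a/4-o(1)$. Since $a\ge c\min\{1,\sqrt{Np/n}\}$, a large $D$ proves (i).

For (ii), take $q=1$, $\mu=\epsilon/(2\sqrt n)$ and $h=1$. Choose $N$ such that $\mathbb E\tanh S_N\ge1-\epsilon$. Letting $J\to\infty$ gives $\inf_\Theta R\le\epsilon/2$. In the limiting experiment, reversing all $Y_t$ and $\zeta_t$ leaves the observations unchanged, so their law does not depend on $\sigma$. The unlabeled sequence is therefore independent noise. Thus (9) still holds, and it is at least $1/2-\epsilon$ for large $D$.

For (iii), use the limiting experiment itself: omit $V_t$ and let the $Y_t$ be independent fair signs. The two sources $\sigma=\pm1$ satisfy (A1) and have the same input distribution. $\square$

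With $N=n$, part (i) shows that constant accuracy can require a sample size exponential in the norm of the weights when the input distribution is unknown. When it is known, Corollary 1(ii) needs a sample size quadratic in that norm, up to logarithms.

The rate in part (i) is sharp up to logarithms. Cut the training sequence into $m$ blocks of length $N$, separated by gaps of length $\lceil2\tau\log n\rceil$, and couple them with independent blocks. Apply Lemma 2 to their concatenation, with zero-potential edges between blocks and at both ends. On each cell the expected loss on every block varies by at most $1/m$. Symmetrization and a union bound over the cells show that minimizing the average block loss has excess risk at most $C\sqrt{(N+\tau)p/n}\,\log^{3/2}(2n)$.

## 6 Conclusions

For $\beta$-mixing observations, the entropy of the local predictions of Conditional Markov Chains is controlled by the entropy of their potentials, however slowly the models themselves mix. Under (A1) and (A2), with a known input distribution, this gives learning rates from one sequence for finitely or infinitely many unbounded features. For binary labels and sampled predictions the rates are optimal up to logarithms. Without the input distribution, no worst-case guarantee independent of the test length is possible.

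Several questions remain. How much unlabeled data is needed for specific input models, such as Gaussian autoregressions? When can the rates be attained in polynomial time? Do they hold for exact marginal decoding in place of voting? Finally, is the term of order $\epsilon^{-2d}$ in Theorem 2 necessary?
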